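# Local Reasoning Shortcuts in Identifiable Concept-based Models: A Sperner Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept-based model with a learned inference layer is identifiable when all of its maximum-likelihood solutions have the intended semantics. We ask whether descent can reach these solutions, and how many spare concept values it needs. We show that identifiable tasks have *local* reasoning shortcuts: stochastic models with wrong concepts that a loss barrier separates from every optimum. For object-wise extractors and a learned probabilistic-logic layer, we find exactly when they disappear. If each concept has $n\ge3$ true values, then $\binom{n}{\lfloor n/2\rfloor}+1$ learned values per concept are necessary and sufficient to remove them from every task. With one extractor per object, the threshold is $\binom n2+1$ for two objects and $\big(\frac1{k+1}+\frac1{(k+1)!}+o(1)\big)n^k$ for any fixed number $k\ge2$ of objects. Local shortcuts can predict every label correctly on unbiased data, and they occur in digit addition.

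## 1 Introduction

Concept-based Models (CBMs) predict in two stages: an extractor turns the input into discrete **concepts**, and an **inference layer** turns the concepts into a label. When both stages are learned from labels alone, a model can fit the data while giving its concepts the wrong meaning. Bortolotti et al. [1] call such models **joint reasoning shortcuts** (JRSs). Their identifiability theorem reduces the problem to a finite one: under suitable assumptions, a task with no deterministic JRS has no JRS at all.

That theorem concerns global optima, whereas training proceeds by descent. This raises a question: *in an identifiable task, can a model still be trapped with the wrong semantics, and how large must its concept vocabulary be to prevent this?* The second half of the question is specific to learned inference layers, since given knowledge also fixes the vocabulary.

One might expect that no spare values are needed. If an extractor merges two digits, some concept value is unused. The inference layer can give that value a copy of the merged value's rules, and one of the digits can move there at no cost. This argument is correct for deterministic extractors. For stochastic ones it fails, and the vocabulary required is exponentially large. For decimal digits, the guarantee needs exactly 253 values per digit.

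**Contributions**: We (i) define local JRSs and show that none is deterministic (Section 3.1), (ii) determine the vocabulary size at which they vanish (Section 3.2), (iii) give an objective that avoids them for separate extractors (Section 4), and (iv) exhibit them under perfect label accuracy and in addition tasks (Section 5).

## 2 Preliminaries

**Tasks.** Write $[n]=\{0,\dots,n-1\}$. An input consists of $k$ objects $x_1,\dots,x_k$. Their ground-truth concepts $g\in\mathcal G=[n_1]\times\dots\times[n_k]$ are drawn from a distribution $p$. Given $g$, the objects are independent, and the law of $x_i$ depends only on $g_i$. As in [1], the concept $g_i$ can be read from $x_i$, and the label is a function $\beta^*(g)$ with values in a finite set $\mathcal Y$. A **task** is a pair $(\beta^*,p)$.

**Example 2.1** (`Member`). The input shows $k\ge2$ digits from $[n]$. The label says whether the first digit occurs among the others. For $k=2$, it says whether two digits are equal.

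**Models.** Objects are processed individually, a mitigation used throughout the experiments of [1]. An extractor $f_i$ maps $x_i$ to a distribution on $[r_i]$, and we call $r_i\ge n_i$ its **width**. Extractors are either **separate** or **shared**. In the shared case, all objects have the same conditional laws and $f_1=\dots=f_k$. Each extractor induces a row-stochastic matrix
$$\alpha_i(a,c)=\mathbb E[f_i(x_i)_c\mid g_i=a].$$

The inference layer is a learned table of label distributions $\beta(\cdot\mid c)$, one for each concept vector $c$. It is evaluated with probabilistic-logic semantics [3]. This is the model `DPL*` of [1], a variant of [4]. The probability of the correct label and the loss are
$$q(g)=\sum_{c}\beta(\beta^*(g)\mid c)\prod_{i=1}^k\alpha_i(g_i,c_i),\qquad L(\alpha,\beta)=-\sum_{g:\,p(g)>0}p(g)\log q(g).$$

Averaging unrestricted extractors into their matrices can be done continuously without raising the loss (Lemma A.1). Descent paths and loss barriers therefore carry over from matrices to extractors, and we call $\theta=(\alpha,\beta)$ a **model**. Models form a product of simplices, on which $L$ is continuous with values in $[0,\infty]$.

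### 2.1 Joint Reasoning Shortcuts

A model has the **intended semantics** if every $\alpha_i$ is deterministic and injective and $q(g)=1$ for all $g\in\mathcal G$. For $r_i=n_i$, this is the notion of [1] specialized to object-wise extractors, and a JRS is a zero-loss model that lacks it.

We call a task **identifiable** if $p$ has full support and any two values of any concept give different labels for some setting of the other concepts. At zero loss, two such values cannot share a learned value, since one table entry would have to be certain of two labels. Hence an identifiable task has no JRS when $r_i=n_i$. Under full support, `Member`, addition and modular addition are all identifiable.

## 3 Local Reasoning Shortcuts in CBMs

### 3.1 Benign Tasks and Local Shortcuts

The next two definitions are relative to the widths and to the choice between separate and shared extractors.

**Definition 3.1** (Benign task). A task is *benign* if every model of finite loss is joined to a model with the intended semantics by a continuous path along which $L$ never increases.

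**Definition 3.2** (Local JRS). A model $\theta$ is a *local JRS* if it minimizes $L$ over a compact set $K$ of models and
$$0<L(\theta)<\min_{\partial K}L,$$
where the boundary is taken within the space of models.

Every strict local minimizer with positive loss is a local JRS, and we call it a *strict* one. Any path from a local JRS to an optimum must cross $\partial K$, so benign tasks have none. For the same reason, gradient flow started close enough to a local JRS stays in $K$, in any parameterization.

**Example 3.3.** Take `Member` with $k=2$, and let equal pairs make up about half of the data. Index the values of the first extractor by unordered pairs of digits. It reports the true digit together with a random decoy, while the second extractor is exact. The table answers "equal" if the second digit lies in the reported pair. Favoring one decoy concentrates the errors, which the logarithm penalizes. Softening the table hurts the equal pairs more than it helps the others. Proposition 5.2 confirms that this is a strict local JRS.

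The randomness in this example is essential. All proofs are in Appendix A.

**Proposition 3.4.** No local JRS has all of its extractors deterministic.

Thus the reduction to deterministic models in [1] has no analogue for local optima.

### 3.2 Theoretical Analysis

For an extractor $\alpha_i$, define the **support** of a learned value $c$ as $S_c=\{a:\alpha_i(a,c)>0\}$. It lists the ground-truth values that $c$ can stand for. Descent can be obstructed only by a particular pattern of supports.

**Lemma 3.5** (Normal form). From any model of finite loss, a path of non-increasing loss leads to a model in which each extractor satisfies one of the following:

1. it is deterministic and injective;
2. its $r_i$ supports are nonempty, and $S_c\not\subseteq S_{c'}$ whenever $c\ne c'$.

For separate extractors, one can also ensure that each value of concept $i$ lies in at most $|\mathcal G|/n_i$ supports.

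In case 2 the supports form an *antichain*. By Sperner's theorem [15], an antichain of subsets of $[n]$ has at most $W(n)=\binom n{\lfloor n/2\rfloor}$ members. Our main result is that this combinatorial bound is the exact threshold. In the rest of this section, $n_i=n\ge3$ and $r_i=r\ge n$ for all $i$.

**Theorem 3.6** (Sperner threshold).

1. If $r>W(n)$, every task on $[n]^k$ is benign, for every $k$ and for both separate and shared extractors.
2. If $n\le r\le W(n)$, then `Member` has a local JRS under some full-support distribution. This holds for separate extractors when $k\ge n/2$, and for a shared extractor when $k$ is large enough in terms of $n$.

Part 1 does not depend on the number of objects, the labels or the distribution. Part 2 covers every smaller width, including the standard choice $r=n$.

With few objects, there are too few contexts to hold a large antichain in place, and the threshold is lower.

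**Theorem 3.7** (Few objects). Let the extractors be separate.

1. Let $k=2$. If $r>\binom n2$, every task is benign. If $n\le r\le\binom n2$, then `Member` has a local JRS under some full-support distribution.
2. Fix $k\ge3$ and put $\rho_k=\frac1{k+1}+\frac1{(k+1)!}$. Every task is benign if
$$r>\frac{n^k}{k+1}+\sum_{j=1}^k\Big(1-\frac j{k+1}\Big)\binom nj=\rho_kn^k+O_k(n^{k-1}).$$
As $n\to\infty$, some identifiable task has a local JRS at a width $r=(\rho_k-o(1))n^k$.

For two decimal digits, the threshold is 46 values per digit. For five or more, it is 253. For fixed $k$, *each* concept needs a vocabulary comparable in size to the whole set $\mathcal G$ of concept vectors.

## 4 Practical Solutions

The widths above are costly, so we consider two alternatives.

**Changing the architecture.** Suppose that one extractor sees the whole input and outputs an arbitrary distribution on concept vectors. This is the case $k=1$. Lemma 3.5 makes the extractor deterministic, and the proof of Proposition 3.4 then shows that every task is benign. However, every bijection of $\mathcal G$ now gives an optimum. Object-wise processing, which secures identifiability, is therefore also what permits local JRSs.

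**Changing the objective.** The expected error $E=\sum_gp(g)(1-q(g))$ has the same zero set as $L$, so it identifies the same models. Its landscape is better.

**Proposition 4.1.** Consider any task, with separate extractors of any widths $r_i\ge n_i$. Every model is joined to one with the intended semantics by a path along which $E$ never increases.

For separate extractors, removing the logarithm thus lowers the required width from $W(n)+1$ to $n$.

## 5 Case Studies

We address three questions analytically. **Q1.** Do unbiased data and perfect accuracy exclude local JRSs? **Q2.** How many can a task have? **Q3.** Do they affect addition?

**Q1: A local JRS can predict every label correctly.** For even $n\ge4$, the task `Halves` has two concepts: a digit $a\in[n]$ and a set $U\subset[n]$ of size $n/2$. The label says whether $a\in U$, and $p$ is uniform. The task is identifiable, its concepts are independent, and its labels are balanced.

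**Theorem 5.1.** Let $s$ be odd with $3\le s\le n-1$. Consider `Halves` with separate extractors of widths $\binom ns$ and $\binom n{n/2}$. Let the first extractor report a uniformly random $s$-set $T$ containing $a$, and let the second be exact. Let the table answer "yes" iff $|T\cap U|>s/2$. This model is a strict local JRS, and $q(g)>1/2$ for every $g$.

The model's most probable label is therefore always right. Two cases stand out.

- For $s=n-1$, there are no spare values. The extractor names a random *wrong* digit, the one missing from $T$, and the table is the *negation* of the true knowledge. Under any renaming, a sampled concept is correct with probability at most $1/(n-1)$.
- For $n\equiv2\pmod4$ and $s=n/2$, the first width is $W(n)$. With ten digits, these shortcuts occur at width 252.

**Q2: Local JRSs can far outnumber the optima.**

**Proposition 5.2.** Consider `Member` with $k=2$ and $n\ge3$, where each pair $(a,a)$ is $n$ times as likely as each unequal pair. Use separate extractors of widths $r$ and $n$. Every graph on $[n]$ with $r$ edges and minimum degree at least two yields a strict local JRS whose first extractor has the edges as its supports.

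At $r=n$ there are $(n!)^2$ optima. Each Hamiltonian cycle gives $(n!)^2$ strict local JRSs by renaming values. These outnumber the optima by a factor of at least $(n-1)!/2$, which is 181,440 for ten digits.

**Q3: Addition is affected, also with a shared extractor.**

**Proposition 5.3.**

1. Let $n\ge8$, $t=\lfloor n/4\rfloor$ and $n\le r\le n+t(t-2)$. The sum $a+b$ has a local JRS at width $r$ under some full-support distribution, for both separate and shared extractors.
2. Let $n\ge3$. The sum $a+b\bmod n$, with the uniform distribution and a shared extractor of width $n$, has a strict local JRS of loss $\log2$.

Part 1 includes the `MNIST-Add` knowledge with its usual ten concept values, under a skewed distribution of digit pairs.

## 6 Related Work

**Reasoning shortcuts and optimization.** The theory of reasoning shortcuts mostly concerns global optima, with given knowledge [2, 5] or learned knowledge [1]. Van Krieken et al. [6] show that independent concept distributions make the loss non-convex and can disconnect its minima.

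The closest results on traps assume given knowledge. Gao and Jiang [8, Proposition 5] exhibit a suboptimal attracting state in an identifiable abductive learning problem with a linear predictor. Van Krieken [7, Section 4.10.2] reports fuzzy-logic runs on `MNIST-Add` that stall while reading each digit as one too high or one too low. Proposition 5.3(2) is a probabilistic relative of that observation. Our traps persist when the extractor is unrestricted and the knowledge is learned. We know of no earlier width threshold for this setting.

**Relation to overparameterized factorizations.** Haeffele and Vidal [9] construct descent paths for sufficiently large positively homogeneous factorizations. Our definitions follow the spurious valleys of Venturi et al. [10]. Zhang [14] constructs spurious minima in overparameterized nonnegative matrix recovery.

Each of the three moves behind Lemma 3.5 has a precedent. Splitting is the duplication of hidden units [11]. Thinning is a Carathéodory argument of the kind used in [9]. Peeling is the reason that unique nonnegative factorizations must have incomparable supports [12, 13]. What is new here is that these moves bound the width of a trap, and that identifiable tasks with deterministic labels attain the bounds.

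## 7 Conclusion

Identifiability does not make the intended concepts reachable by descent. The obstruction is an antichain of ambiguous concept values, and Sperner's bound gives exactly the width that removes it. For separate extractors, a change of objective removes it with no extra width.

**Limitations.** The thresholds are worst-case over tasks and concern the population loss of probabilistic-logic layers. A benign task can still have plateaus, and we do not estimate how often a random initialization is trapped. We leave open the threshold for a shared extractor at fixed $k$, and whether integer addition has a local JRS under the uniform distribution.

## A Theoretical Material

**Lemma A.1.** Let $f_i^t(x_i)=(1-t)f_i(x_i)+t\,\alpha_i(g_i,\cdot)$. The expected negative log-likelihood of $(f^t,\beta)$ is non-increasing in $t\in[0,1]$, and equals $L(\alpha,\beta)$ at $t=1$.

*Proof.* Form $\tilde x$ from $x$ by resampling each object given its concept, independently with probability $t$. By multilinearity, the prediction of $f^t$ at $x$ is the conditional mean of the prediction of $f$ at $\tilde x$. Since $(\tilde x,g)$ and $(x,g)$ have the same law, Jensen's inequality shows that $f^t$ has no larger loss than $f$. Monotonicity follows from $(f^s)^t=f^{s+t-st}$. ∎

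### A.1 Proof of Lemma 3.5

Fix one extractor, with matrix $A$ and columns $A_c$. For a square row-stochastic matrix $R$, let $R\beta$ be the table that first randomizes its arguments by $R$ and then applies $\beta$. The randomization acts independently in every slot served by this extractor. Then
$$(A'R,\beta)\ \text{ and }\ (A',R\beta)\ \text{ make the same predictions.}\tag{1}$$
We use three moves. None changes the other extractors.

**Peeling.** Suppose that $\emptyset\ne S_c\subseteq S_{c'}$ with $c\ne c'$. Let $t$ run from $0$ to $\min_{a\in S_c}A(a,c')/A(a,c)$. Let $A^t$ have columns $(1+t)A_c$ and $A_{c'}-tA_c$ in place of $A_c$ and $A_{c'}$. Let $R^t$ be the identity with row $c$ replaced by $(e_c+te_{c'})/(1+t)$.

Both matrices are stochastic, and $A^tR^t=A$. By (1), predictions are constant along $(A^t,R^t\beta)$. At the end, $S_{c'}$ is strictly smaller and the other supports are unchanged.

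**Splitting.** Suppose that $S_c=\emptyset$ and $|S_{c'}|\ge2$. Let $R^t$ be the identity with row $c$ replaced by $(1-t)e_c+te_{c'}$. Since $AR^t=A$, predictions are constant along $(A,R^t\beta)$ for $t\in[0,1]$.

Next pick $a\in S_{c'}$ and move the mass $A(a,c')$ continuously to $A(a,c)$. The product with $R^1$ does not change, so neither do the predictions. The two supports become $\{a\}$ and $S_{c'}\setminus\{a\}$.

**Thinning** (separate extractors only). Let $m=|\mathcal G|/n_i$, and suppose that row $a$ has more than $m$ nonzero entries. The values $q(g)$ with $g_i=a$ form a vector $v=\sum_cA(a,c)v_c\in\mathbb R^m$, where the $v_c\ge0$ do not depend on $A$. If $v=0$, move the row to a vertex within its support. This leaves $v=0$.

Otherwise, choose $z\ne0$ supported on the row's support with $\sum_cz_cv_c=0$. After a sign change, $\sum_cz_c\le0$, so $z$ has a negative entry. Increase $t$ until a positive entry of $A(a,\cdot)+tz$ vanishes. This vector is never zero, because it still represents $v\neq0$. Its sum therefore lies in $(0,1]$, and is non-increasing in $t$. Dividing by the sum gives a path of stochastic rows along which no $q(g)$ decreases. At the end, $a$ has left a support and joined none.

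Each move strictly decreases $\sum_c|S_c|^2$, so eventually none applies. Since peeling does not apply, the nonempty supports are pairwise incomparable. If no support is empty, we are in case 2. If one is empty, all supports have size at most one, since splitting does not apply. The nonempty ones are then distinct singletons, which is case 1. The last claim holds because thinning does not apply. Treat the extractors one after another. ∎

### A.2 Proofs of the upper bounds and of Propositions 3.4 and 4.1

Suppose that all extractors are deterministic and injective. Move each entry $\beta(\cdot\mid\alpha(g))$ linearly to the point mass at $\beta^*(g)$. No $q(g)$ decreases, and the path ends at the intended semantics. It therefore suffices to reach such extractors.

**Proposition 3.4.** A deterministic extractor that is not injective has a support of size at least two. Since $r_i\ge n_i$, it also has an empty support. Repeated splitting makes it injective. So a finite-loss model with deterministic extractors has a non-increasing path to zero loss, and is not a local JRS. ∎

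**Proposition 4.1.** With separate extractors, $E$ is affine in each row of each $\alpha_i$. Move the rows one at a time to minimizing vertices, and then split as above. ∎

For the upper bounds, we exclude case 2 of Lemma 3.5.

**Theorem 3.6(1).** Case 2 forces $r\le W(n)$ by Sperner's theorem. ∎

**Upper bound in Theorem 3.7(1).** In case 2, $r=\sum_a\nu_a$, where $\nu_a=\sum_{c:\,a\in S_c}1/|S_c|$. Each $a$ lies in at most $n$ supports. We show that $\nu_a\le(n-1)/2$.

- If $\{a\}$ is a support, it is the only one containing $a$, so $\nu_a=1$.
- If all supports containing $a$ are pairs, there are at most $n-1$ of them.
- If $a$ lies in a support of size at least three, incomparability leaves $e\le n-3$ pairs containing $a$. Then $\nu_a\le e/2+(n-e)/3\le(n-1)/2$.

Hence $r\le\binom n2$. ∎

**Upper bound in Theorem 3.7(2).** In case 2, the supports are distinct and nonempty, and $\sum_c|S_c|\le n^k$. Summing
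$$1\le\frac{|S_c|}{k+1}+\max\Big\{0,\,1-\frac{|S_c|}{k+1}\Big\}$$
over $c$ shows that $r$ is at most the stated quantity. ∎

### A.3 Certifying local shortcuts

We start with a standard consequence of strict complementarity.

**Lemma A.2.** Let $F$ be continuously differentiable near a point $\theta$ of a product of simplices. Suppose that, within each simplex, the coordinates vanishing at $\theta$ have strictly larger partial derivatives than the positive coordinates. If $\theta$ is a strict local minimizer on the smallest face containing it, then it is a strict local minimizer.

*Proof.* Take $\theta'$ close to $\theta$. In each simplex, transfer the mass of the coordinates vanishing at $\theta$ to a fixed positive coordinate. This path stays close to $\theta$ and ends on the face. By continuity of the derivatives, it strictly lowers $F$ unless no mass is moved. ∎

**The reduced problem.** Suppose that $p$ is supported on $X\times B$. Here $X$ is a set of values of the first concept, and $B$ is a set of *contexts*, that is, settings of the other concepts. A reduced model consists of a stochastic matrix $A$ with rows indexed by $X$, and a table $\tau(\cdot\mid c,b)$ that sees the context exactly. Its loss is
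$$L_0(A,\tau)=-\sum_{a,b}p(a,b)\log\sum_cA(a,c)\,\tau(\beta^*(a,b)\mid c,b).$$
Define a continuous map $\Pi(\alpha,\beta)=(\alpha_1|_X,\tau)$ by
$$\tau(\cdot\mid c,b)=\sum_{c_2,\dots,c_k}\beta(\cdot\mid c,c_2,\dots,c_k)\prod_{i\ge2}\alpha_i(b_i,c_i).$$
Then $L=L_0\circ\Pi$. For separate extractors, $\Pi$ is onto, as one sees by making the other extractors deterministic and injective.

**Lemma A.3** (Transfer). Let $\zeta$ be a strict local minimizer of $L_0$ with positive loss.

1. There is a neighborhood $N$ of $\zeta$, depending only on the reduced problem, with the following property. If the image of $\Pi$ meets $N$, then $\beta^*$ has a local JRS under some full-support distribution.
2. Suppose that $k=2$, the extractors are separate, $X\times B=\mathcal G$ and $r_2=n_2$. Suppose also that $\zeta=(A,h)$, where $h$ is deterministic and the functions $h(\cdot,b)$ are distinct. Then $(A,\mathrm{id},h)$ is a strict local JRS under $p$.

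*Proof.* (1) Take a small closed ball $D$ around $\zeta$ in which $\zeta$ is the unique minimizer. Let $\mu>L_0(\zeta)$ be the minimum on its bounding sphere. Put $N=D\cap\{L_0<\mu\}$ and $K=\Pi^{-1}(D)$. Then $K$ is compact, $L>0$ on $K$, and $L\ge\mu$ on $\partial K$.

By assumption, some interior point of $K$ has $L<\mu$. Perturb it so that its table is strictly positive, which makes its loss finite under every distribution. Now use the distribution $(1-\varepsilon)p+\varepsilon\,\mathrm{Unif}(\mathcal G)$. For small $\varepsilon>0$, the new loss at this point is below $(1-\varepsilon)\mu$. It is at least $(1-\varepsilon)\mu$ on $\partial K$ and positive on $K$. Its minimizer over $K$ is a local JRS.

(2) A nearby model with no larger loss is mapped to $\zeta$ by $\Pi$. Since $h$ is deterministic, $\alpha_2(b,b')>0$ forces $\beta(\cdot\mid c,b')$ to be the point mass at $h(c,b)$ for every $c$. The diagonal of $\alpha_2$ is positive, so $\beta=h$. Distinctness then gives $\alpha_2=\mathrm{id}$. ∎

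For a deterministic table $h$, put
$$M_b(a,c)=\mathbf 1\{h(c,b)=\beta^*(a,b)\},\qquad q_{ab}=\sum_cA(a,c)M_b(a,c).$$

**Lemma A.4** (Criterion). Let $p(a,b)\propto\lambda_{ab}q_{ab}$, where $\lambda_{ab}\ge0$, and $q_{ab}>0$ whenever $\lambda_{ab}>0$. Then $(A,h)$ is a strict local minimizer of $L_0$ if the following hold.

- **(C1)** For all $c$ and $b$, the label $h(c,b)$ is the unique maximizer of the score $y\mapsto\sum_{a:\,\beta^*(a,b)=y}\lambda_{ab}A(a,c)$.
- **(C2)** For each $a$, the maximizers of the score $c\mapsto\sum_b\lambda_{ab}M_b(a,c)$ are exactly the $c$ with $A(a,c)>0$.
- **(C3)** For each $a$, let $z$ be supported on these $c$, with $\sum_cz_c=0$. If $\sum_cz_cM_b(a,c)=0$ whenever $\lambda_{ab}>0$, then $z=0$.

*Proof.* Up to a positive factor, the two scores are the negatives of the partial derivatives of $L_0$. So (C1) and (C2) give the derivative condition of Lemma A.2. On the face, the table is fixed. There $L_0$ is stationary at $A$ by (C2), and strictly convex by (C3). ∎

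We use this criterion mostly in the following form. Let $\mathcal S$ be a family of nonempty subsets of $X$. Let each context be a set $U\subseteq X$ with a penalty $w_U>0$, and let the label be $\mathbf 1\{a\in U\}$. Say that $T\in\mathcal S$ **fires** on $U$ if $|T\cap U|>w_U|T\setminus U|$. Define the **gain**
$$\Gamma(a,T)=\sum_{U:\ T\text{ fires on }U}\big(\mathbf 1\{a\in U\}-w_U\mathbf 1\{a\notin U\}\big).$$

**Corollary A.5.** Suppose that:

- **(S0)** for all $a$ and $U$, some $T\ni a$ is right, meaning that it fires on $U$ iff $a\in U$;
- **(S1)** $|T\cap U|\ne w_U|T\setminus U|$ for all $T$ and $U$;
- **(S2)** $\Gamma(a,\cdot)$ is maximized exactly by the sets containing $a$;
- **(S3)** whenever $a\in T$, there is a context $U\not\ni a$ on which $T$ is the only firing set that contains $a$.

Let $A(a,\cdot)$ be uniform on the members of $\mathcal S$ containing $a$, and let $h$ indicate firing. Then, for some $p$, the pair $(A,h)$ is a strict local minimizer of $L_0$ with positive loss.

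*Proof.* Let $d_a$ be the number of members containing $a$. Set $\lambda_{aU}=d_a$ for $a\in U$, and $\lambda_{aU}=w_Ud_a$ otherwise. By (S0), every $q_{aU}$ is positive.

Labels 1 and 0 score $|T\cap U|$ and $w_U|T\setminus U|$, and any other label scores zero. So (S1) gives (C1). The score in (C2) is $d_a\Gamma(a,T)$ plus a term independent of $T$, so (S2) gives (C2). The context in (S3) yields the equation $\sum_{T'}z_{T'}-z_T=0$, which gives (C3). In that context $q_{aU}<1$, so the loss is positive. ∎

### A.4 Proofs of the lower bounds in Theorems 3.6 and 3.7

**The task `Member`.** Let $2\le s\le\min\{k,n-1\}$ and $n\le r\le\binom ns$. Choose a family $\mathcal S$ of $r$ subsets of $[n]$ of size $s$ that includes the $n$ cyclic intervals. Every digit then lies in at least two members. The contexts are the $(s-1)$-sets contained in some member, and all penalties equal $s-\frac32$.

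If $U\subset T$, the firing rule compares $s-1$ with $s-\frac32$. Otherwise, it compares a number at most $s-2$ with a number at least $2s-3$. So $T$ fires iff $U\subset T$, and (S1) holds. The remaining conditions follow.

- (S0): If $a\in U$, take a member containing $U$. If $a\notin U$, at most one of the members containing $a$ fires.
- (S2): The gain is $(s-1)-(s-\frac32)=\frac12$ if $a\in T$, and negative otherwise.
- (S3): Take $U=T\setminus\{a\}$.

Corollary A.5 gives a strict local minimizer $(A,h)$. To realize it in `Member`, divide the last $k-1$ slots into $s-1$ blocks of nearly equal length. Encode $U$ by filling block $j$ with its $j$-th smallest element.

For separate extractors, Lemma A.3(1) applies because $\Pi$ is onto. Taking $s=\lceil n/2\rceil$ proves this case of Theorem 3.6(2). Taking $s=2$ completes Theorem 3.7(1).

For a shared extractor, the context must itself be read through $A$. The rows of $A$ are distinct, because different digits lie in different sets of cyclic intervals. Let $\beta$ decode each block as the digit whose row is closest to the block's empirical distribution. If the decoded digits form a context $\hat U$, let $\beta$ output $h(c_1,\hat U)$; otherwise let it output 0.

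By the law of large numbers, $\Pi(A,\beta)\to(A,h)$ as $k\to\infty$. The reduced problem does not depend on $k$, so Lemma A.3(1) applies for all large $k$. This completes Theorem 3.6. ∎

**Fixed $k\ge3$.** Let $n$ be large. Let $t$ be the largest integer with
$$\binom tk\le n^{k-1}-\binom n{k-1}-(k+1)n,$$
and put $t'=\lfloor n/t\rfloor$. Then $\binom tk\sim\big(1-\frac1{(k-1)!}\big)n^{k-1}$. Hence $t=\Theta(n^{1-1/k})$, $t'\to\infty$ and $tt'\sim n$.

Regard a set $X$ of $tt'$ digits as a deck of cards with $t$ ranks and $t'$ suits. A *flush* is a set of $k+1$ cards of one suit. A set is *rainbow* if its ranks are distinct and its suits are distinct. Let $\mathcal S$ consist of all flushes and all rainbow $k$-sets. Its size is
$$r=t'\binom t{k+1}+k!\binom tk\binom{t'}k\sim\Big(\frac{1-1/(k-1)!}{k+1}+\frac1{k!}\Big)n^k=\rho_kn^k.$$

We use three types of context.

| Type | Context $U$ | $w_U$ | A flush $T$ fires | A rainbow $T$ fires |
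|---|---|---|---|---|
| I | all cards of $k$ given ranks | $k-\frac12$ | iff $k$ of its cards lie in $U$ | iff $T\subseteq U$ |
| II | a rainbow $(k-1)$-set | $k-\frac32$ | never | iff $U\subset T$ |
| III | one suit | $1$ | iff $T\subseteq U$ | never |

The last two columns follow from the firing rule, and no ties occur. For the two "never" entries, note that $|T\cap U|\le1$ and $k\ge3$. This gives (S1).

*(S0).* Suppose that $a\in U$. For types I and II, some rainbow $k$-set through $a$ fires. For type III, every flush through $a$ fires. Suppose that $a\notin U$. For types I and III, no rainbow set through $a$ fires. For type II, no flush fires.

*(S2).* A flush $T$ fires on $k+1$ contexts of type I and one of type III. For $a\in T$, the gain is $k-(k-\frac12)+1=\frac32$. For $a\notin T$, the rank or the suit of $a$ is absent from $T$. One of the two types then contributes negatively, and the gain is below 1.

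A rainbow set $T$ fires on one context of type I and $k$ of type II. For $a\in T$, the gain is $1+(k-1)-(k-\frac32)=\frac32$. For $a\notin T$, all type II terms are negative, and the gain is below 1.

*(S3).* For a rainbow set $T$, take $U=T\setminus\{a\}$. For a flush, take the type I context given by the ranks of $T\setminus\{a\}$.

There are at most $n^{k-1}-kn$ contexts. We can therefore encode them by distinct tuples in $[n]^{k-1}$, avoiding the at most $kn$ tuples with at most one nonzero entry. Give every vector outside $X\times B$ its own new label. The avoided tuples then distinguish any two values of any concept. Corollary A.5 and Lemma A.3(1) now give an identifiable task with a local JRS at width $r$. ∎

### A.5 Proof of Theorem 5.1

Let $\chi_a(U)=1$ if $a\in U$, and $\chi_a(U)=-1$ otherwise. Put $\mu_T(U)=\operatorname{sign}\sum_{a\in T}\chi_a(U)$. Then $M_U(a,T)=(1+\chi_a\mu_T)/2$.

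**Conditions (C1) and (C2).** Let $U$ be uniform. For $a\in T$, symmetry gives
$$\mathbb E[\chi_a\mu_T]=\frac1s\,\mathbb E\Big|\sum_{a'\in T}\chi_{a'}\Big|=:\kappa\in(0,1).$$
Since $\sum_a\chi_a=0$, the expectation for $a\notin T$ is $-s\kappa/(n-s)<0$.

Permuting $[n]$ and complementing $U$ both preserve $q_{aU}$, and together they act transitively on the pairs $(a,U)$. Hence $q_{aU}=(1+\kappa)/2\in(\frac12,1)$ for all pairs. The uniform distribution therefore corresponds to constant $\lambda$. The two expectations above give (C2). Condition (C1) says that the table takes a strict majority vote in $T$, which it does because $s$ is odd.

**Condition (C3).** Fix $a$, and let $Z$ be the space of real functions on the $s$-sets containing $a$. It suffices to show that the map $z\mapsto\sum_Tz_T\mu_T$ is injective on $Z$. This map commutes with the permutations fixing $a$.

We use the standard decomposition of functions on the $(s-1)$-subsets of an $(n-1)$-set [16, Chapter 6]. It states that $Z$ is a direct sum of pairwise non-isomorphic irreducible representations $Z_j$, for $0\le j\le\min\{s-1,n-s\}$. For distinct $u_1,v_1,\dots,u_j,v_j\ne a$, the component $Z_j$ contains
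$$\phi_j(T)=\prod_{i=1}^j\big(\mathbf 1\{u_i\in T\}-\mathbf 1\{v_i\in T\}\big).$$
The kernel is a sum of some of the $Z_j$, so it is enough to show that no $\phi_j$ lies in it.

Since $j<n/2$, we may choose $U=\{u_1,\dots,u_{n/2}\}$ with complement $\{v_1,\dots,v_{n/2}\}$ and $a=u_{j+1}$. Summing over $s$-subsets of $[n]$, define
$$\sigma_j=\sum_T\phi_j(T)\mu_T(U),\qquad\sigma_j(x)=\sum_{T\ni x}\phi_j(T)\mu_T(U).$$
We must show that $\sigma_j(a)\ne0$.

By symmetry, $\sigma_j(u_i)=\sigma_j(a)$ for all $i>j$. Exchanging every $u_i$ with $v_i$ gives $\sigma_j(v_i)=(-1)^{j+1}\sigma_j(a)$ for these $i$. There are two cases.

- If $j$ is even, then $\sigma_{j+1}=\sigma_j(u_{j+1})-\sigma_j(v_{j+1})=2\sigma_j(a)$. Here $j+1\le\min\{s,n-s\}$, because $n-s$ is odd.
- If $j$ is odd, sum $\sigma_j(x)$ over the $n-2j$ elements outside the first $j$ pairs. This gives $(n-2j)\sigma_j(a)=(s-j)\sigma_j$, with $s-j>0$.

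It remains to show that $\sigma_j\ne0$ for odd $j\le\min\{s,n-s\}$. Write $j=2\ell_1+1$, $s-j=2\ell_2$ and $n-s-j=2\ell_3$.

A set $T$ with $\phi_j(T)\ne0$ takes $v_i$ from some number $e$ of the first $j$ pairs, and $u_i$ from the rest of them. It has $\ell_2+d$ further elements in $U$ and $\ell_2-d$ outside $U$, for some integer $d$. Then $\phi_j(T)=(-1)^e$, and $\mu_T(U)=1$ iff $e\le\ell_1+d$. The identity $\sum_{e\le m}(-1)^e\binom je=(-1)^m\binom{j-1}m$ gives
$$\sigma_j=2\sum_d(-1)^{\ell_1+d}\binom{2\ell_1}{\ell_1+d}\binom{\ell_2+\ell_3}{\ell_2+d}\binom{\ell_2+\ell_3}{\ell_2-d}.$$
Up to a nonzero factor, this is the left side of Dixon's identity [17, Eq. (5.29)]:
$$\sum_{|d|\le\min_i\ell_i}\frac{(-1)^d}{\prod_{i=1}^3(\ell_i+d)!\,(\ell_i-d)!}=\frac{(\ell_1+\ell_2+\ell_3)!}{\prod_i\ell_i!\ \prod_{i<i'}(\ell_i+\ell_{i'})!}.$$
The right side is positive, which proves (C3).

Finally, the functions $h(\cdot,U)$ are distinct. Each determines the model's predictions for all $a$, and these determine $U$ because $q_{aU}>\frac12$. Lemmas A.4 and A.3(2) finish the proof. ∎

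### A.6 Proofs of Propositions 5.2 and 5.3

**Proposition 5.2.** Let $d_a\ge2$ be the degree of $a$. Let $A(a,\cdot)$ be uniform on the edges at $a$, and put $h(e,b)=\mathbf 1\{b\in e\}$. Then $q_{ab}=1-1/d_a$ for adjacent $a,b$, and $q_{ab}=1$ otherwise. The given distribution corresponds to $\lambda_{aa}=n$, to $\lambda_{ab}=d_a/(d_a-1)$ for adjacent pairs, and to $\lambda_{ab}=1$ for the rest.

- (C1): If $b\notin e$, only label 0 has a positive score. If $e=\{a,b\}$, label 1 scores $n/d_b>1$, and label 0 scores $1/(d_a-1)\le1$.
- (C2): An edge at $a$ is wrong for $a$ in exactly one context, of weight $d_a/(d_a-1)\le2$. Every other edge is wrong in context $a$, of weight $n\ge3$.
- (C3): A context $b$ adjacent to $a$ forces $z_{\{a,b\}}=0$.

The loss is positive, and distinct vertices have distinct sets of incident edges. Lemmas A.4 and A.3(2) apply. ∎

**Proposition 5.3(1).** Choose two disjoint sets of $t$ digits. Between them, choose a bipartite graph with $r-n+2t\in[2t,t^2]$ edges that contains a Hamiltonian cycle. Let $d_a\ge2$ denote its degrees. Let $V$ be the set of the remaining $n-2t\ge2t$ digits.

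The $r$ learned values are the edges and the elements of $V$. The matrix $A$ maps each graph vertex to a uniformly random incident edge, and each $v\in V$ to itself.

Assign distinct context digits $b_u\in V$ to the graph vertices $u$. In context $b_u$, give the digit $a$ the weight
$$\lambda_{a,b_u}=\begin{cases}2d_a&\text{if }a\ne u\text{ is on the same side as }u,\\ d_a&\text{if }a\text{ is adjacent to }u,\\ 1&\text{if }a\in V,\\ 0&\text{otherwise.}\end{cases}$$
For an edge $e$, set $h(e,b_u)=a+b_u$, where $a$ is its endpoint on the side of $u$. If that endpoint is $u$ itself, use the other endpoint instead. For $v\in V$, set $h(v,b_u)=v+b_u$. In the three cases of positive weight, $q$ equals $1$, $1/d_a$ and $1$. So the loss is finite and positive.

Within a context, different digits have different sums. The conditions follow.

- (C1): The chosen endpoint of an edge wins by 2 against at most 1, or by 1 against 0. For $v\in V$, only the label $v+b_u$ has a positive score.
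- (C2): For a graph vertex $a$, each incident edge scores $2d_a(t-1)+d_a$, and all other values score zero. For $v\in V$, only its own value has a positive score.
- (C3): For $u$ adjacent to $a$, context $b_u$ forces $z_{\{a,u\}}=0$. The rows in $V$ have a single nonzero entry.

The matrix $A$ reads all context digits exactly. Hence $(A,h)$ lies in the image of $\Pi$ even for a shared extractor. Lemmas A.4 and A.3(1) apply. ∎

**Proposition 5.3(2).** Work modulo $n$. Set $\alpha(a,a)=\alpha(a,a-1)=\frac12$, and let the table output $c+c'+1$ on $(c,c')$. Then $q\equiv\frac12$. We apply Lemma A.2 to $L$.

The entry $(c,c')$ is reached from four digit pairs with equal weight. Two have sum $c+c'+1$, and the others have sums $c+c'$ and $c+c'+2$. These three sums are distinct for $n\ge3$, so the table satisfies the derivative condition. The derivative of $L$ in $\alpha(a,c)$ is negative for $c\in\{a-1,a\}$ and zero otherwise, so the extractor satisfies it too.

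On the face, write $\alpha(a,a)=\frac12+\xi_a$. Then $q(a,b)=\frac12(1-4\xi_a\xi_b)$. For small $\xi$, expanding the logarithm gives
$$L=\log2+\sum_{j\ge1}\frac{4^j}{j}\Big(\frac1n\sum_a\xi_a^j\Big)^2.$$
All terms are nonnegative, and the term $j=2$ is positive unless $\xi=0$. The model is therefore a strict local JRS. ∎
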